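# A Greedy Proof of the Capacity of the Semi-Deterministic Cognitive Interference Channel with a Common Cognitive Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the capacity theorem of Rini and Huppert for the discrete memoryless cognitive interference channel in which both receivers decode the cognitive message and the cognitive output is a deterministic function of the inputs. Codewords are placed greedily in a table so that the cognitive outputs in each row are distinct. These outputs are then labeled with messages so that every label occurs in every row. Achievability needs only averaging, the union bound and the law of large numbers. It uses no auxiliary random variable, rate-splitting or Fourier–Motzkin elimination. The resulting codes have zero error at the cognitive receiver and vanishing maximal error at the primary receiver.

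**Index Terms.** Cognitive interference channel, semi-deterministic channel, maximal codes, binning.

## I. Introduction

In a cognitive network, some transmitters know the messages of other users. The basic example is the cognitive interference channel [3], in which a primary transmitter knows only its own message and a cognitive transmitter knows both. Capacity has been found for several classes of such channels, including those with weak interference [4] and those with a deterministic output at the cognitive receiver [5].

Rini and Huppert [1], [2] considered the variant in which the primary receiver must also recover the cognitive message, and determined its capacity in the semi-deterministic case. Theirs are the only proofs of this result that we know. Both begin with a general inner bound that combines rate-splitting, superposition coding and binning. The scheme in [1] has three codebooks and seven rate constraints, which are imported from the framework of [6]. The scheme in [2] has four codebooks and eight constraints. Fourier–Motzkin elimination and a choice of auxiliary variables then lead to the capacity region. General tools such as the Poisson matching lemma [7] shorten the error analysis of binning schemes, but the argument below needs no lemma of this kind.

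The idea is to build a code for the primary receiver first and to decide afterwards which cognitive message each codeword carries. Among the codewords that share a primary message, any assignment suits the primary receiver, since it identifies the codeword itself. We use this freedom to make the cognitive message a function of the cognitive output.

Both ingredients are classical. The greedy selection is Feinstein's maximal code argument [8]; see [9] for its use in multi-user problems. The labeling is the random partition used for memories with defects [10], [11], and is an instance of hypergraph coloring in the sense of Ahlswede [12]. Closely related work on broadcast channels with a deterministic component includes the capacity theorem of [13] and the Gilbert–Varshamov type bounds of [14]. Our contribution is to combine the two ingredients so that they replace the general inner bound. The converse is the standard one. The Gaussian results of [1] are not considered here.

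*Paper organization and contributions*

- **Sec. II: we define the channel** and the error criteria.
- **Sec. III: we prove an outer and an inner bound.** The inner bound, which is for semi-deterministic channels, contains the whole code construction.
- **Sec. IV: we obtain the capacity of the semi-deterministic channel** from the law of large numbers, and compare the argument with the earlier ones.
- **Sec. V: we conclude.**

## II. Channel Model

A Cognitive InterFerence Channel with a Common Cognitive Message (CIFC-CCM) is a memoryless channel $P_{Y_1,Y_2|X_1,X_2}$ with discrete (finite or countable) alphabets. The messages $W_1\in[1:M_1]$ and $W_2\in[1:M_2]$ are independent and uniform. In a code of length $N$:

- encoder 1 (cognitive) sends a function $X_1^N$ of $(W_1,W_2)$;
- encoder 2 (primary) sends a function $X_2^N$ of $W_2$;
- decoder 1 estimates $W_1$ from $Y_1^N$;
- decoder 2 estimates $(W_1,W_2)$ from $Y_2^N$.

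A pair $(R_1,R_2)$ of nonnegative rates is achievable if there are codes with $M_i=\lceil 2^{NR_i}\rceil$ whose average error probability tends to zero as $N\to\infty$. The capacity region is the closure of the set of achievable pairs. The *maximal* error of a decoder is its largest error probability over all message pairs. Logarithms are to base 2.

The channel is *semi-deterministic* if
$$Y_1=f(X_1,X_2) \tag{1}$$
for some function $f$. Nothing is assumed about $Y_2$. Bold letters denote sequences of length $N$, on which $f$ acts letter by letter.

## III. Outer and Inner Bounds

We start with the outer bound of [1, Th. III.1]. The usual proof is included for completeness.

**Theorem III.1. An Outer Bound for the CIFC-CCM**

*Every achievable pair lies in the closure of the union, over all $P_{X_1,X_2}$, of the regions*
$$
\begin{aligned}
R_1&\le I(Y_i;X_1|X_2),\qquad i=1,2,\\
R_1+R_2&\le I(Y_2;X_1,X_2).
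\end{aligned}\tag{2}
$$

*Proof.* Let $Q$ be uniform on $[1:N]$ and independent of everything else, and put $X_i=X_{i,Q}$ and $Y_i=Y_{i,Q}$. Both receivers decode $W_1$, which is independent of $W_2$. By Fano's inequality there is $\delta_N\to0$ such that, for $i=1,2$,
$$
\begin{aligned}
N(R_1-\delta_N)&\le I(Y_i^N;W_1|W_2)\\
&=\sum_{t=1}^N I(Y_{i,t};W_1|W_2,Y_i^{t-1},X_{2,t})\\
&\le\sum_{t=1}^N I(Y_{i,t};W_1,W_2,Y_i^{t-1},X_{1,t}|X_{2,t})\\
&=N\,I(Y_i;X_1|X_2,Q)\;\le\; N\,I(Y_i;X_1|X_2).
\end{aligned}
$$
The second line holds because $X_{2,t}$ is a function of $W_2$. The last line uses memorylessness and the Markov chain $Q-(X_1,X_2)-Y_i$. Since receiver 2 decodes both messages, the same steps give
$$
\begin{aligned}
N(R_1+R_2-\delta_N)&\le I(Y_2^N;W_1,W_2)\\
&\le\sum_{t=1}^N I(Y_{2,t};X_{1,t},X_{2,t})\le N\,I(Y_2;X_1,X_2).
\end{aligned}
$$
Thus $\big((R_1-\delta_N)^+,(R_2-\delta_N)^+\big)$ satisfies (2) for the distribution of $(X_1,X_2)$. Let $N\to\infty$. ∎

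For the inner bound, assume (1). Fix $P_{X_1,X_2}$, positive integers $N,M_1,M_2,L$, and $0<\epsilon<1/4$. Let $(\mathbf X_1,\mathbf X_2,\mathbf Y_1,\mathbf Y_2)$ consist of $N$ independent copies of $(X_1,X_2,Y_1,Y_2)$, and write $p$ for its marginal and conditional mass functions. Call a quadruple $(\mathbf x_1,\mathbf x_2,\mathbf y_1,\mathbf y_2)$ *good* if it has positive probability and
$$(L-1)\,p(\mathbf y_1|\mathbf x_2)\le\epsilon, \tag{3a}$$
$$(L-1)\,p(\mathbf y_2|\mathbf x_2)\le\epsilon\, p(\mathbf y_2|\mathbf x_1,\mathbf x_2), \tag{3b}$$
$$LM_2\,p(\mathbf y_2)\le\epsilon\, p(\mathbf y_2|\mathbf x_1,\mathbf x_2). \tag{3c}$$
Let $T$ be the event that the random quadruple is good.

**Theorem III.2. An Inner Bound for the Semi-Deterministic CIFC-CCM**

*Suppose that (1) holds and that*
$$\Pr[T]\ge1-\epsilon,\qquad M_1M_2\,(1-1/M_1)^L<1. \tag{4}$$
*Then there is a code of length $N$ with message sets of sizes $M_1$ and $M_2$ in which decoder 1 never errs and decoder 2 has maximal error at most $4\epsilon$.*

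*Proof.* **The table.** We fill a table with $M_2$ rows and $L$ columns, one row at a time. Row $j$ receives a word $\mathbf x_2(j)$. Cell $(j,k)$ receives a word $\mathbf x_1(j,k)$ and a decoding set $D(j,k)\subseteq\mathcal Y_2^N$. The *output* of the cell is $\mathbf y_1(j,k)=f(\mathbf x_1(j,k),\mathbf x_2(j))$. We maintain three properties.

1. All decoding sets are disjoint, and the outputs within each row are distinct.
2. $\Pr[\mathbf Y_2\in D(j,k)\mid \mathbf x_1(j,k),\mathbf x_2(j)]\ge1-4\epsilon$.
3. The quadruple $(\mathbf x_1(j,k),\mathbf x_2(j),\mathbf y_1(j,k),\mathbf y_2)$ is good for every $\mathbf y_2\in D(j,k)$.

By property 2, the decoding set of a filled cell is nonempty. By property 3, we may therefore apply (3a) to its output and sum (3b) and (3c) over its decoding set:
$$(L-1)\Pr[\mathbf Y_1=\mathbf y_1(j,k)\mid\mathbf x_2(j)]\le\epsilon, \tag{5a}$$
$$(L-1)\Pr[\mathbf Y_2\in D(j,k)\mid\mathbf x_2(j)]\le\epsilon, \tag{5b}$$
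$$LM_2\Pr[\mathbf Y_2\in D(j,k)]\le\epsilon. \tag{5c}$$

*To open row $j$*, let $A$ be the union of the decoding sets in earlier rows. There are fewer than $LM_2$ of them, so (5c) gives $\Pr[\mathbf Y_2\in A]\le\epsilon$. Hence $\Pr[T,\ \mathbf Y_2\notin A]\ge1-2\epsilon$. By averaging over $\mathbf X_2$, we can choose $\mathbf x_2(j)$ with
$$\Pr[T,\ \mathbf Y_2\notin A\mid\mathbf x_2(j)]\ge1-2\epsilon .$$

*To fill cell $(j,k)$*, let $S$ be the set of outputs, and $B$ the union of the decoding sets, of the earlier cells in row $j$. There are at most $L-1$ such cells. By (5a) and (5b), the events $\mathbf Y_1\in S$ and $\mathbf Y_2\in B$ each have probability at most $\epsilon$ given $\mathbf x_2(j)$. Subtracting them and averaging over $\mathbf X_1$, we can choose $\mathbf x_1(j,k)$ with
$$\Pr[T,\ \mathbf Y_1\notin S,\ \mathbf Y_2\notin A\cup B\mid\mathbf x_1(j,k),\mathbf x_2(j)]\ge1-4\epsilon. \tag{6}$$
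This probability is positive and the inputs determine $\mathbf Y_1$, so $\mathbf y_1(j,k)\notin S$. Let $D(j,k)$ consist of all $\mathbf y_2\notin A\cup B$ for which the quadruple in property 3 is good. Properties 1 and 3 are preserved, and property 2 follows from (6). The whole table can therefore be filled.

**The labels.** Give each sequence $\mathbf y_1$ that occurs in the table an independent, uniform label $h(\mathbf y_1)\in[1:M_1]$. A row has $L$ distinct outputs, so it misses a given label with probability $(1-1/M_1)^L$. By (4) and the union bound over labels and rows, there is an $h$ for which every label occurs in every row. Fix this $h$, and extend it arbitrarily to $\mathcal Y_1^N$.

**The code.** To transmit $(w_1,w_2)$, encoder 2 sends $\mathbf x_2(w_2)$. Encoder 1 sends $\mathbf x_1(w_2,k)$, where $k$ is the first column with $h(\mathbf y_1(w_2,k))=w_1$.

Decoder 1 declares $h(Y_1^N)$, which always equals $w_1$. Decoder 2 declares $\big(h(\mathbf y_1(j,k')),\,j\big)$ if $Y_2^N\in D(j,k')$, and an arbitrary pair if $Y_2^N$ lies in no decoding set. It is correct whenever $Y_2^N\in D(w_2,k)$. By property 2, this has probability at least $1-4\epsilon$. ∎

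*Remark III.3.* Every cell is reliable before any label is drawn. The choice of a cell by encoder 1 therefore needs no error analysis of its own.

The unlabeled table is a code for the channel in which receiver 1 is told $W_2$, and the labels make this side information unnecessary. A similar effect for semi-deterministic broadcast channels is discussed in [15].

## IV. Capacity for the Semi-Deterministic Cognitive Interference Channel with a Common Cognitive Message

Each condition in (3) now turns into one rate bound. This gives [1, Th. IV.1], which is also [2, Th. 5.4].

**Theorem IV.1. Capacity of the Semi-Deterministic CIFC-CCM**

*The capacity region of a discrete memoryless CIFC-CCM satisfying (1) is the closure of the union, over all $P_{X_1,X_2}$, of the sets of nonnegative pairs with*
$$
\begin{aligned}
R_1&\le H(Y_1|X_2),\\
R_1&\le I(Y_2;X_1|X_2),\\
R_1+R_2&\le I(Y_2;X_1,X_2).
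\end{aligned}\tag{7}
$$
*For finite alphabets the union is already closed. The capacity region is unchanged if decoder 1 must have zero error and decoder 2 must have vanishing maximal error.*

*Proof.* Under (1) we have $I(Y_1;X_1|X_2)=H(Y_1|X_2)$, so Th. III.1 gives the converse. For finite alphabets the union is closed, because the input distributions form a compact set on which the bounds are continuous.

For achievability, fix $P_{X_1,X_2}$. The pair $(0,0)$ is trivial, and any other pair in (7) can be scaled by a factor slightly below one. We may thus assume that the third bound is strict, and that either $R_1=0$ or the first two bounds are also strict. Put $M_i=\lceil2^{NR_i}\rceil$ and
$$L=\begin{cases}N^2M_1,&R_1>0,\\ 1,&R_1=0.\end{cases}$$
If $R_1>0$, then $M_1M_2(1-1/M_1)^L\le M_1M_2\,e^{-N^2}\to0$. If $R_1=0$, then $M_1=1$ and this expression is zero. So the second condition in (4) holds for large $N$.

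By the law of large numbers, the following limits hold in probability:
$$
\begin{aligned}
\frac1N\log\frac1{p(\mathbf Y_1|\mathbf X_2)}&\to H(Y_1|X_2),\\
\frac1N\log\frac{p(\mathbf Y_2|\mathbf X_1,\mathbf X_2)}{p(\mathbf Y_2|\mathbf X_2)}&\to I(Y_2;X_1|X_2),\\
\frac1N\log\frac{p(\mathbf Y_2|\mathbf X_1,\mathbf X_2)}{p(\mathbf Y_2)}&\to I(Y_2;X_1,X_2).
\end{aligned}
$$
(For infinite alphabets a limit may be $+\infty$. The law still applies, since each single-letter summand $Z$ has $\mathbb E[2^{-Z}]\le1$ and hence an integrable negative part.)

On the other hand, $\frac1N\log L\to R_1$ and $\frac1N\log(LM_2)\to R_1+R_2$, and conditions (3a) and (3b) hold automatically when $L=1$. The strict rate inequalities therefore give $\Pr[T]\to1$ for each fixed $\epsilon\in(0,1/4)$.

Hence Th. III.2 applies for all large $N$. It yields codes with zero error at decoder 1 and maximal error at most $4\epsilon$ at decoder 2. Since $\epsilon$ is arbitrary, the theorem follows. ∎

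*Remark IV.2.* The proofs printed in [1] and [2] specialize the general inner bound to a scheme that uses binning only, with auxiliary variable $U_{1c}=Y_1$. This leaves an extra sum-rate bound, equal to
$$H(Y_1)+I(Y_2;X_2|Y_1)=I(Y_2;X_1,X_2)+H(Y_1|Y_2)-I(Y_2;X_1|X_2,Y_1).$$
The argument there for its redundancy omits the last term. That term vanishes when $(X_2,Y_1)$ determines $X_1$, but not in general. For example, if $X_2$ and $Y_1$ are constant and $Y_2=X_1$ is a uniform bit, the extra bound is zero although (7) contains $(0,1)$.

That route can be completed by taking $U_{2c}=\emptyset$, $U_{1c}=Y_1$ and $U_{2pb}=X_1$ in the larger inner bound [2, Th. 4.1]. Even after this specialization, it involves three random codebooks, a covering condition, five decoding conditions and the elimination of the auxiliary rates. The proof of Th. III.2 replaces all of these. Its table has $N^2$ times as many cells as there are message pairs, and this factor costs no rate.

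## V. Conclusion

We have given a self-contained proof of the capacity of the discrete memoryless semi-deterministic CIFC-CCM. The three rate bounds are the conditions under which a greedy table can be completed. The first keeps the cognitive outputs in a row distinct, the second leaves room for the decoding sets in a row, and the third leaves room for all the rows. A single union bound then assigns the cognitive messages to the cells.
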